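\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bX}{\mathbf X}
\newcommand{\FF}{\mathbb F}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\PCSP}{\mathrm{PCSP}}
\newcommand{\BLP}{\mathrm{BLP}}
\newcommand{\Las}{\mathrm{Las}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tp}{\operatorname{top}}

\begin{document}

\title{A Lasserre and Definability Dichotomy\\ for Promise Integer Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a promise constraint satisfaction problem one must distinguish satisfiable
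instances from instances that stay unsatisfiable after every constraint has been
weakened in a prescribed way. We classify all finite templates whose original
constraints are linear inequalities, or more generally unate relations. The
weakened constraints may be arbitrary. We also classify all ordered templates on
arbitrary finite domains. Each such problem is either solved by singleton linear
programming, or needs $n^{\Omega(1)}$ levels of the Lasserre hierarchy and
$n^{\Omega(1)}$ variables in counting logic. So on these classes the Lasserre
hierarchy collapses to its first level, and it has exactly the power of
fixed-point logic with counting.

The lower bounds are unconditional and have perfect completeness. The earlier
complexity dichotomy for ordered templates covers the Boolean domain and assumes
the Rich 2-to-1 Conjecture. Our proof uses no PCP machinery. It rests on a Sperner
lemma for powers of an unsatisfiable system of linear equations, combined with a
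sharp threshold theorem.
\end{abstract}

\section{Introduction}

An integer program that is hard to solve may become easy once we accept solutions
that violate its inequalities by a limited amount. For instance, if a formula has
an assignment making at least half of the literals in each clause true, then
linear programming finds a satisfying assignment. With a smaller fraction the
problem is NP-hard~\cite{AGH}. Such questions are studied as \emph{promise
constraint satisfaction problems} (PCSPs)~\cite{BG,BBKO}. One would like to know
for which of them semidefinite programming does better than linear programming,
and whether higher levels of the Lasserre hierarchy~\cite{Las} do better still.

For exact optimization this is understood. Dawar and Wang~\cite{DW} proved that a
finite-valued CSP is either solved by its basic linear program or needs linearly
many Lasserre levels. Thapper and \v{Z}ivn\'y~\cite{TZ} proved a dichotomy of the
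same kind for general-valued CSPs. The proof in~\cite{DW} defines semidefinite
programming in fixed-point logic with counting (FPC), and so bounds the Lasserre
level from below by the \emph{counting width} of the problem. That paper closes
by proposing to study approximation through the number of variables needed to
separate two classes of instances. A PCSP is such a pair of classes. This raises
two questions. Does a dichotomy survive for pairs? And is the method complete, so
that counting width is large whenever the Lasserre hierarchy fails?

For gap versions of optimization problems, the proposal was taken up by Atserias
and Dawar~\cite{AD}. The complexity of those problems is now settled by
Raghavendra's theorem~\cite{Rag} and the recently announced proof of the Unique
Games Conjecture~\cite{UG}, as long as an arbitrarily small loss in completeness
is allowed. A PCSP allows no such loss. Atserias and Dalmau~\cite{ADal} proved
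general lower bounds for PCSPs, but for the weaker local consistency algorithms.
The closest predecessor of our result is due to Brakensiek, Guruswami and
Sandeep~\cite{BGS}. They show that a Boolean PCSP containing the constraint
$x\le y$ is tractable or NP-hard, assuming the Rich 2-to-1 Conjecture~\cite{BKM}
with perfect completeness.

We answer both questions affirmatively for two classes of templates. The first
consists of all templates whose original constraints are linear inequalities over
a finite range of integers, with no restriction on the weakened constraints or on
their domain. The second consists of all ordered templates on arbitrary finite
domains. In both classes, a problem that is not solved by singleton linear
programming has counting width $n^{\Omega(1)}$ and needs $n^{\Omega(1)}$ Lasserre
levels. These bounds are polynomial, where those of~\cite{DW} are linear. We do
not prove NP-hardness.

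The obstacle identified in~\cite{BGS} is the following. On the hard side of their
dichotomy every polymorphism has an influential coordinate. However, this
coordinate can change when variables are identified in the way that a reduction
prescribes. We get around this by making the identifications gradually. We build
a family of random partitions that varies continuously over the $J$-th power of a
graph. Influential coordinates then give short lists of local solutions to a
system of linear equations on that graph, and one list serves a whole
neighbourhood. A determinant form of Sperner's lemma shows that no such lists
exist if the system is unsatisfiable. The argument needs exact linear equations.
These are of no use for proving NP-hardness, but they are the standard source of
large counting width.

Section~\ref{sec:background} collects the definitions. Section~\ref{sec:main}
states the theorem and reduces it to two lemmas. The first lemma is proved in
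Sections~\ref{sec:round} and~\ref{sec:sperner}, and the second in
Section~\ref{sec:lower}.

\section{Background}\label{sec:background}

\textbf{Notation.} All structures are finite and relational. The universe of
$\bA$ is $A$, and $\bX\to\bA$ means that there is a homomorphism from $\bX$ to
$\bA$. We fix a bound $r\ge2$ on the arities in the vocabulary. Elements of $A^Y$
are called \emph{strings}, and $\one$ is the all-ones vector.

\subsection{Promise Constraint Satisfaction}

A \emph{template} is a pair $(\bA,\bB)$ with $\bA\to\bB$. An \emph{instance} is a
structure $\bX$ in the same vocabulary. Its elements are \emph{variables}, and the
tuples in its relations are \emph{constraints}. The problem $\PCSP(\bA,\bB)$ is to
accept when $\bX\to\bA$ and to reject when $\bX\not\to\bB$.

\begin{definition}
A template $(\bA,\bB)$ is \emph{unate} if $A$ has a linear order, and each
position of each relation $R$ can be declared positive or negative, so that the
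following holds. A tuple stays in $R^{\bA}$ when a positive entry is raised or a
negative entry is lowered.

A template is \emph{ordered} if the vocabulary has a symbol $\le$ that is
interpreted as a linear order in $\bA$ and as a partial order in $\bB$.
\end{definition}

Being unate places no condition on $\bB$.

\begin{example}
Let $A$ be a finite set of integers, and let each relation of $\bA$ be given by
one linear inequality. Then $(\bA,\bB)$ is unate for every $\bB$. An instance is
an integer program built from these inequalities, with equations written as two
inequalities. The structure $\bB$ might allow an additive error in each
inequality, or enlarge the range of the variables.
\end{example}

\begin{example}\label{ex:transversal}
Let $A=\{0,1\}$, with the relations $x+y\le1$ and $x+y+z\ge1$. Let
$B=\{0,\dots,q\}$. In $\bB$, the first relation forbids $x=y\ne0$ and the second
forbids $x=y=z=0$. An instance is a graph with a family of triples of vertices.
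We must accept if some independent set meets every triple, and reject if no
$q$-colourable set does.
\end{example}

A map $F\colon A^Y\to C$ is a \emph{polymorphism} from $\bA$ to $\bC$ if
$(F(z_1),\dots,F(z_m))\in R^{\bC}$ whenever
$(z_1(y),\dots,z_m(y))\in R^{\bA}$ for all $y\in Y$. Given orders on $A$ and $C$,
it is \emph{monotone} if $F(z)\le F(z')$ whenever $z\le z'$ pointwise.

\subsection{Linear Programs and the Lasserre Hierarchy}

The \emph{basic linear program} $\BLP(\bX)$ has an unknown $\mu_v(a)$ for each
variable $v$ and each $a\in A$. It also has an unknown $\lambda_c(\bar a)$ for
each constraint $c=R(v_1,\dots,v_m)$ and each $\bar a\in R^{\bA}$. All unknowns
lie in $[0,1]$, and
\[
\sum_{a}\mu_v(a)=1,\qquad \sum_{\bar a:\,a_i=a}\lambda_c(\bar a)=\mu_{v_i}(a).
\]
Its integer solutions correspond to the homomorphisms $\bX\to\bA$. We use the
following standard strengthening (see~\cite{CZ}).

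\begin{definition}
\emph{Singleton linear programming} (SLP) accepts $\bX$ if there are non-empty
sets $S_v\subseteq A$, for $v\in X$, with the following property. For every $v$
and every $a\in S_v$, some solution of $\BLP(\bX)$ has $\mu_v(a)=1$ and has
$\mu_w$ supported in $S_w$ for all $w$.
\end{definition}

SLP accepts every $\bX$ with $\bX\to\bA$. It \emph{solves} $\PCSP(\bA,\bB)$ if
every instance it accepts maps to $\bB$.

Write $\BLP(\bX)$ as a system of inequalities $\sum_i c_ix_i\ge c'$. The $t$-th
Lasserre level $\Las_t(\bX)$ consists of the vectors $(m_I)$, indexed by sets of
at most $2t+1$ unknowns, such that $m_\emptyset=1$ and the matrices
\[
\bigl(m_{I\cup I'}\bigr)_{|I|,|I'|\le t}
\qquad\text{and}\qquad
\Bigl(\sum_i c_i\,m_{I\cup I'\cup\{i\}}-c'\,m_{I\cup I'}\Bigr)_{|I|,|I'|\le t}
\]
are positive semidefinite. The first is the \emph{moment matrix}. There is one
matrix of the second kind, a \emph{slack matrix}, for each inequality. For a fixed
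template, $L(n)$ is the least $t\ge1$ such that $\Las_t(\bX)$ is empty for every
$\bX\not\to\bB$ with at most $n$ variables.

\subsection{Logic}

We write $\bX\equiv_k\bX'$ if the two structures satisfy the same sentences of
first-order logic with counting quantifiers and $k$ variables. By Hella's
theorem~\cite{Hel}, this holds exactly when Duplicator wins the bijective
$k$-pebble game. In each round of this game Spoiler lifts a pair of pebbles,
Duplicator names a bijection $X\to X'$, and Spoiler puts the pair on an element
and its image. Duplicator must keep the map between pebbled elements a partial
isomorphism.

The \emph{counting width} $\nu(n)$ of a template is the least $k$ such that
$\bX\not\equiv_k\bX'$ whenever $\bX\to\bA$, $\bX'\not\to\bB$, and both have at
most $n$ variables. Every FPC sentence is invariant under $\equiv_k$ for some $k$.
Hence $\nu$ is bounded if an FPC sentence solves the problem. We also use the
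theorem of Anderson, Dawar and Holm~\cite{ADH} that feasibility of explicitly
given linear programs is definable in FPC.

\subsection{Influences}

Let $f$ be a $\{0,1\}$-valued function on a finite product of finite probability
spaces. The \emph{influence} $I_i$ of coordinate $i$ is the probability, over the
other coordinates, that $f$ is not constant in coordinate $i$. We use the
following form of the theorem of Bourgain, Kahn, Kalai, Katznelson and
Linial~\cite{BKKKL,FK,GJN}. Its constant does not depend on the probability
spaces.

\begin{theorem}\label{thm:kkl}
There is an absolute constant $c_0>0$ such that, whenever $\Var f>0$,
\[
\sum_i I_i\ \ge\ c_0\,\Var(f)\,\ln\frac1{2\max_i I_i}.
\]
\end{theorem}

\section{Main result}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $(\bA,\bB)$ be unate or ordered. Exactly one of the following holds.
\begin{enumerate}
\item SLP solves $\PCSP(\bA,\bB)$. The problem is then solved by an FPC sentence
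and by the first Lasserre level.
\item There is $\varepsilon>0$ such that $\nu(n)\in\Omega(n^\varepsilon)$ and
$L(n)\in\Omega(n^\varepsilon)$.
\end{enumerate}
\end{theorem}

In particular, on these classes the implication from large counting width to
Lasserre lower bounds~\cite{DW,AF} can be reversed.

\begin{corollary}
For a unate or ordered template, the following are equivalent: solvability by
SLP; solvability in FPC; $\nu(n)=n^{o(1)}$; $L(n)=1$ for all $n$; and
$L(n)=n^{o(1)}$.
\end{corollary}

As an illustration, Example~\ref{ex:transversal} falls in the second case for
every $q$. Take an array with $3q+1$ rows and three columns. Make each column a
clique and each row a triple. This instance does not map to $\bB$. SLP accepts it,
because we can put $1/2$ throughout any two columns and any 0--1 vector with at
most one 1 in the third.

The lower bounds come from Tseitin systems. Let $H$ be a connected cubic graph
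with its edges oriented, and let $p$ be a prime. Put $\sgn(u,e)=1$ if the edge $e$
leaves the vertex $u$, and $\sgn(u,e)=-1$ if it enters $u$. For
$\beta\in\{0,1\}$, the system $\Phi^\beta$ over $\FF_p$ has one equation
\[
\sum_{e\ni u}\sgn(u,e)\,y_e=b_u
\]
for each vertex $u$. Here $b_u=\beta$ at one fixed vertex and $b_u=0$ elsewhere.
The left-hand sides sum to zero, so $\Phi^1$ is unsatisfiable.

Order the set $P=V(H)\cup E(H)$ by putting $e<u$ when $e$ is incident with $u$.
Let $Y^\beta_e=\FF_p$, and let $Y^\beta_u$ be the set of assignments to the three
edges at $u$ that satisfy its equation. For $\sigma\in P^J$, put
$Y^\beta_\sigma=\prod_jY^\beta_{\sigma_j}$. If $\sigma'\le\sigma$ in the product
order, restriction is a surjection
$\pi_{\sigma\sigma'}\colon Y^\beta_\sigma\to Y^\beta_{\sigma'}$. We write
$Y_\sigma$ for $Y^1_\sigma$.

\begin{definition}
Let $A$ be linearly ordered and $C$ partially ordered. A \emph{coherent family}
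into $\bC$, for the data $(H,p,J)$, consists of monotone polymorphisms
$F_\sigma\colon A^{Y_\sigma}\to C$, for $\sigma\in P^J$, such that
\[
F_\sigma(z\circ\pi_{\sigma\sigma'})=F_{\sigma'}(z)
\qquad\text{for all }\sigma'\le\sigma\text{ and }z\in A^{Y_{\sigma'}}.
\]
\end{definition}

The first of our two lemmas says that a coherent family can be used to round SLP.

\begin{lemma}\label{lem:core}
Let $A$ be linearly ordered and $C$ partially ordered. Suppose that SLP accepts an
instance $\bX$ with $\bX\not\to\bC$. Then there is $J\ge1$ such that no coherent
family into $\bC$ exists for $(H,p,J)$, for any $H$ and any prime $p>J$.
\end{lemma}

The second provides instances whose solutions in $\bB$ would give coherent
families.

\begin{lemma}\label{lem:instances}
Let $(\bA,\bB)$ be unate or ordered. There is a structure $\bC\to\bB$, with a
partial order on $C$, for which the following holds. Fix $J$ and $p$. For every
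large even $m$, there are a connected cubic graph $H$ on $m$ vertices and
instances $\bX^0,\bX^1$ with $O(m^J)$ variables such that:
\begin{enumerate}
\item $\bX^0\to\bA$ and $\bX^0\equiv_{k'}\bX^1$ for some $k'\in\Omega(m)$;
\item $\Las_t(\bX^1)\ne\emptyset$ for some $t\in\Omega(m)$;
\item if $\bX^1\to\bB$, then there is a coherent family into $\bC$ for $(H,p,J)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that SLP solves the problem. To run SLP, start with $S_v=A$ for all $v$,
and repeatedly delete all values whose linear program is infeasible. Accept if no
set becomes empty. This is an inflationary induction on the deleted values, and
each stage is definable in FPC by~\cite{ADH}.

Next let $(m_I)\in\Las_1(\bX)$, and put $S_v=\{a: m_{\{\mu_v(a)\}}>0\}$. The slack
entries at $I=I'=\emptyset$ show that each $S_v$ is non-empty. Let $i$ be the
unknown $\mu_v(a)$ for some $a\in S_v$. The slack entries at $I=I'=\{i\}$ show
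that $x_j=m_{\{i,j\}}/m_{\{i\}}$ solves $\BLP(\bX)$, and $x_i=1$. As the moment
matrix is positive semidefinite, $m_{\{j\}}=0$ implies $x_j=0$. So SLP accepts
$\bX$, and hence the first Lasserre level solves the problem. In particular, the
two cases exclude each other.

Now suppose that SLP accepts some $\bX\not\to\bB$. Take $\bC$ from
Lemma~\ref{lem:instances}. Then $\bX\not\to\bC$, so Lemma~\ref{lem:core} gives a
number $J$. Fix a prime $p>J$. By part~3 of Lemma~\ref{lem:instances}, we have
$\bX^1\not\to\bB$. Parts~1 and~2 give the second case, with $\varepsilon=1/J$.
\end{proof}

\section{Rounding with monotone polymorphisms}\label{sec:round}

In this section and the next, $\bA$, $\bC$ and $\bX$ are as in
Lemma~\ref{lem:core}. We show that every monotone polymorphism has an influential
set of coordinates, and that it has only boundedly many. Both statements have to
hold while some coordinates are being identified at random. The link between
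influences and the width of a threshold is due to Friedgut and
Kalai~\cite{FK,Kal}, and it was applied to Boolean ordered PCSPs in~\cite{BGS}.
The idea of rounding an LP solution chosen away from the threshold appears
in~\cite{BG}.

\begin{definition}
A \emph{block system} on a finite set $Y$ is a partition of $Y$ into
\emph{blocks}, together with a probability distribution on the partitions of each
block. Sampling these independently gives a random partition of $Y$ into
\emph{parts}. A block is \emph{simple} if it always has at most two parts.
\end{definition}

A block system and a distribution $\mu$ on $A$ define a random string $z\in A^Y$.
We first sample the parts, and then give each part an independent value drawn from
$\mu$. The restrictions of $z$ to different blocks are independent.

Let $S=\{a_0<\dots<a_d\}\subseteq A$, with $d\ge1$. We describe a distribution
$\mu$ on $S$ by its tails $s_i=\mu(a_i)+\dots+\mu(a_d)$, for $1\le i\le d$. This
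identifies the distributions on $S$ with a simplex $\Delta(S)\subseteq[0,1]^d$.
For a monotone $f\colon A^Y\to\{0,1\}$, let $\varphi(s)=\EE f(z)$. For
$K\subseteq Y$, let $\varphi^+_K(s)$ be the same expectation after all entries of
$z$ in $K$ are overwritten by $a_d$. Define $\varphi^-_K(s)$ in the same way with
$a_0$. All three functions are non-decreasing in $s$, for the coordinatewise
order. If $K$ is a block and $\mu$ has support $S$, then by monotonicity the
influence of $K$ is
\[
I_K(s)=\varphi_K^+(s)-\varphi_K^-(s).
\]

\begin{lemma}\label{lem:russo}
If every element of $S$ has probability at least $\kappa>0$ at $s$, then
\[
\frac{d}{d\theta}\varphi(s+\theta\one)\Big|_{\theta=0}
\ \ge\ \kappa\sum_{K\ \mathrm{simple}}I_K(s).
\]
\end{lemma}

\begin{proof}
Moving in the direction $\one$ transfers mass from $a_0$ to $a_d$. So the
derivative is the expected sum, over all parts, of the increase in $f$ when that
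part changes from $a_0$ to $a_d$. All these terms are non-negative.

Fix a simple block, its partition, and the string outside it. If the block has one
part, its term is the increase for the whole block. If it has two parts, regard
$f$ as a function of their two values. Their expected terms add up to at least
\[
\kappa\bigl(f(a_d,a_0)-f(a_0,a_0)\bigr)+\kappa\bigl(f(a_d,a_d)-f(a_d,a_0)\bigr),
\]
which is $\kappa$ times the increase for the whole block.
\end{proof}

Fix parameters $\kappa,h>0$, with $1/h$ an integer. A \emph{box} is a set
$[s,s+h\one]$ with $s\in h\mathbb Z^d$. It is \emph{inner} if it lies in
$\Delta(S)$ and every element of $S$ has probability at least $\kappa$ throughout
it. A \emph{test} consists of a set $S\subseteq A$ with $|S|\ge2$, an inner box
$[s,s+h\one]$ for $S$, and an element $b\in C$.

Given a monotone map $F\colon A^Y\to C$, let $f_b$ be the indicator of
$F(z)\ge b$. Given also a block system, the \emph{weight} of a set $K\subseteq Y$
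in the test is
\[
\varphi_K^+(s)-\varphi_K^-(s+h\one),\qquad\text{computed for }f=f_b.
\]
The weight does not decrease when $K$ grows. It depends on the block system only
through the law of the random partition. If this law changes by $\zeta$ in total
variation, then the weight changes by at most $2\zeta$.

\begin{lemma}\label{lem:heavy}
There are $\kappa,h,\delta>0$ and an integer $N\ge1$, depending only on $\bA$,
$\bC$ and $\bX$, such that the following hold for every monotone polymorphism
$F\colon A^Y\to C$ and every block system on $Y$.
\begin{enumerate}
\item At most $N$ simple blocks have weight at least $\delta/2$ in some test.
\item If all blocks are simple, then some block has weight at least $\delta$ in
some test.
\end{enumerate}
\end{lemma}

\begin{proof}
Part~1 holds for any $\kappa,h,\delta>0$, with a suitable $N$. A block of weight
at least $\delta/2$ has influence at least $\delta/2$ throughout the box of the
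test. Integrating Lemma~\ref{lem:russo} along the diagonal of that box shows that
there are at most $2/(\kappa h\delta)$ such simple blocks. There are finitely many
tests.

\emph{Choice of constants.} Take sets $S_v$ witnessing that SLP accepts $\bX$, and
one witnessing LP solution for each pair $(v,a)$ with $a\in S_v$. Form a convex
combination of these solutions, with coefficients uniformly distributed on the
simplex. The marginal $\mu_v$ is an affine function of the coefficients, and its
range is all of $\Delta(S_v)$. So its law is absolutely continuous when
$|S_v|\ge2$. Choose $\gamma>0$ such that, for each such $v$, every subset of
$\Delta(S_v)$ of volume at most $\gamma$ has probability less than $1/|X|$. Put
\[
\epsilon=\frac1{4r|C|},\quad
\kappa=\frac{\gamma}{4|A|},\quad
M=\frac{2|A||C|}{\gamma},\quad
\delta=\frac14\exp\Bigl(-\frac{2M}{c_0\kappa\epsilon}\Bigr),
\]
and take $h\le\min\{\kappa/2,\ \epsilon/(2M),\ \delta\kappa^2/(2M)\}$.

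For part~2, suppose that all blocks are simple and that all their weights are
below $\delta$. We construct a homomorphism $\bX\to\bC$.

\emph{Small variance on flat boxes.} Fix $S$ and $b$, and take $f=f_b$. Call an
inner box $[s,s+h\one]$ \emph{flat} if $\varphi(s+h\one)-\varphi(s)\le Mh$. We
claim that $\Var f\le\epsilon$ throughout every flat box.

Suppose not. At some point $s'$ on the diagonal of the box, the derivative in
Lemma~\ref{lem:russo} is at most $M$. Hence $\sum_KI_K(s')\le M/\kappa$. Since
$\varphi$ varies by at most $\epsilon/2$ on the box, the variance
$\varphi(1-\varphi)$ is at least $\epsilon/2$ at $s'$. Theorem~\ref{thm:kkl} gives
a block $K$ with $I_K(s')\ge2\delta$.

Now raise the parameter from $s$ to $s+h\one$ outside $K$ only. This increases
$\EE f$ by at most $Mh$, and it does not decrease the conditional expectation
given any state of $K$. At $s$, each of the two constant states $a_0$ and $a_d$ of
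$K$ has probability at least $\kappa^2$. Therefore each of $\varphi^+_K$ and
$\varphi^-_K$ varies by at most $Mh/\kappa^2\le\delta/2$ on the box. So $K$ has
weight at least $\delta$, a contradiction.

\emph{Concentration for most distributions.} The points of $\Delta(S)$ at which
some element has probability below $2\kappa$ have volume at most
$2\kappa|A|=\gamma/2$. All other points lie in inner boxes. The boxes in $[0,1]^d$
fall into at most $dh^{1-d}$ chains in the direction $\one$. For a fixed $b$, each
chain has at most $1/(Mh)$ inner boxes that are not flat. Summed over $b$, these
boxes have volume at most $|C|d/M\le\gamma/2$.

Thus, outside a subset of $\Delta(S)$ of volume at most $\gamma$, every $f_b$ has
variance at most $\epsilon$. There each $f_b$ differs from its likelier value with
probability at most $2\epsilon$. The values $f_b(z)$ determine $F(z)$, because the
order on $C$ is antisymmetric. So $F(z)$ takes a single value with probability at
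least $1-2\epsilon|C|=1-1/(2r)$.

\emph{Rounding.} By the choice of $\gamma$, there is a solution $(\mu,\lambda)$ of
$\BLP(\bX)$ in which every marginal has this concentration property. (It is
trivial when $|S_v|=1$.) Let $g(v)$ be the likely value of $F(z)$ under $\mu_v$.

Consider a constraint $c=R(v_1,\dots,v_m)$. Sample the parts, and give each part
an independent tuple drawn from $\lambda_c$. This yields strings $z_1,\dots,z_m$
that satisfy $R^{\bA}$ pointwise, so $(F(z_1),\dots,F(z_m))\in R^{\bC}$. Each
$z_i$ is distributed as the random string for $\mu_{v_i}$. By the union bound,
with probability at least $1/2$ we have $F(z_i)=g(v_i)$ for all $i$. Hence $g$ is
a homomorphism $\bX\to\bC$, contrary to our assumption.
\end{proof}

\section{Excluding coherent families}\label{sec:sperner}

We now prove Lemma~\ref{lem:core}. Let $G$ be the topological graph obtained from
$H$ by subdividing each edge at its midpoint. Its vertex set is $P$, and its edges
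are the \emph{half-edges} $(u,e)$. We parametrize each half-edge by a
\emph{height} in $[0,1]$, which is $0$ at $e$ and $1$ at $u$.

The space $G^J$ is a union of \emph{cubes} $Q=\prod_j(u_j,e_j)$, each oriented by
its heights $(\tau_1,\dots,\tau_J)$. For $x\in Q$, define $\tp(x)\in P^J$ to have
$j$-th entry $u_j$ if $\tau_j>0$, and $e_j$ otherwise. This does not depend on
which cube containing $x$ is used.

\subsection{A Sperner Lemma for Linear Equations}

Take a triangulation of $G^J$ in which every face of every cube is a subcomplex. A
\emph{labelling} assigns to each vertex $x$ of the triangulation an element
$\ell(x)\in Y_{\tp(x)}$. For $x\in Q=\prod_j(u_j,e_j)$, let
$\ell^Q(x)\in\FF_p^J$ be the column vector whose $j$-th entry is the value that
$\ell(x)_j$ gives to $e_j$.

The next lemma is an explicit version of the cup-length bound for the Schwarz
genus~\cite{Sch}, adapted to local solutions of $\Phi^1$.

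\begin{lemma}\label{lem:sperner}
If $p>J$, then for every labelling there are a cube $Q$ and a $J$-simplex in $Q$
whose $J+1$ vertices have distinct values of $\ell^Q$.
\end{lemma}

\begin{proof}
Put $\sgn(Q)=\prod_j\sgn(u_j,e_j)$ and
\[
T=\sum_Q\sgn(Q)\sum_{[x_0,\dots,x_J]\subseteq Q}
\det\begin{pmatrix}1&\cdots&1\\ \ell^Q(x_0)&\cdots&\ell^Q(x_J)\end{pmatrix},
\]
where each $J$-simplex is taken once, with positive orientation. We show by
induction on $J$ that $T=J!$ in $\FF_p$ for every triangulation and labelling.
Then some determinant is non-zero, which proves the lemma. For $J=0$ we have
$T=1$.

Define the alternating cochain
$\omega^Q[x_1,\dots,x_J]=\det(\ell^Q(x_1),\dots,\ell^Q(x_J))$. By expansion along
the first row, each determinant in $T$ is the value of $\omega^Q$ on the boundary
of its simplex. Interior faces cancel, so
\[
T=\sum_{j=1}^J(-1)^{j-1}\sum_Q\sgn(Q)
\bigl(\omega^Q(Q|_{\tau_j=1})-\omega^Q(Q|_{\tau_j=0})\bigr).
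\]
Fix $j$, and fix the half-edges in the other coordinates. A facet with $\tau_j=0$
lies in two cubes. They have opposite signs and give the same labels to the facet,
so their contributions cancel.

A facet with $\tau_j=1$ at the vertex $u$ lies in three cubes, one for each edge
$e$ at $u$. On a simplex of this facet, the three matrices differ only in row $j$.
Every label there satisfies the equation of $u$ in coordinate $j$. So the sum of
the three rows, with the signs $\sgn(u,e)$, is $(b_u,\dots,b_u)$. Moving this row
to the top cancels the factor $(-1)^{j-1}$.

Now sum over the half-edges in the other coordinates. We obtain $b_u$ times the
quantity $T$ for the slice $\{x: x_j=u\}\cong G^{J-1}$, with the $j$-th component
of each label deleted. By induction this is $b_u\,(J-1)!$. Since $\sum_ub_u=1$,
summing over $u$ and $j$ gives $T=J!$.
\end{proof}

\subsection{A Continuous Family of Block Systems}

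At a corner $\sigma$ of $G^J$, the relevant partition of $Y_\sigma$ is the one
into singletons. Between corners, many coordinates have to be identified. We
schedule these identifications so that at most $J$ of them are in progress at any
point.

For $x\in\prod_j(u_j,e_j)$ and $\theta\in(0,1)$, let $\sigma(x,\theta)$ have
$j$-th entry $u_j$ if $\tau_j>\theta$, and $e_j$ otherwise. Let $w_\sigma(x)$ be
the measure of the set of $\theta$ with $\sigma(x,\theta)=\sigma$. The functions
$w_\sigma$ are well defined and continuous on $G^J$. Call $\sigma$ a \emph{layer}
at $x$ if $w_\sigma(x)>0$. The layers at $x$ form a chain with at most $J+1$
elements, and the greatest is $\tp(x)$.

A \emph{node} is a pair $\alpha=(\sigma,y)$ with $y\in Y_\sigma$. Its
\emph{ancestors} are the nodes $(\sigma',\pi_{\sigma\sigma'}y)$ for
$\sigma'\le\sigma$, including $\alpha$ itself. An ancestor with greater $\sigma'$
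is called \emph{finer}. Give each node a number $\rho_\alpha>0$, so that the
numbers $\ln\rho_\alpha$ are linearly independent over $\mathbb Q$.

The node $\alpha=(\sigma,y)$ is \emph{present} at $x$ if $\sigma$ is a layer at
$x$. Its \emph{score} is $w_\sigma(x)\rho_\alpha$. For a present node, let
$q_\alpha(x)$ be its score divided by the largest score of a proper ancestor. If
no proper ancestor is present, put $q_\alpha(x)=\infty$. Given $\eta>0$, call a
present node
\[
\text{\emph{dead} if }q_\alpha<1,\qquad
\text{\emph{critical} if }1\le q_\alpha\le1+\eta,\qquad
\text{\emph{sure} if }q_\alpha>1+\eta.
\]

\begin{lemma}\label{lem:generic}
If $\eta$ is small enough, then at every point of $G^J$ at most $J$ nodes are
critical.
\end{lemma}

\begin{proof}
For each critical node $\alpha$, choose a proper ancestor $\alpha'$ of largest
score, and join their layers by an edge. If there are more than $J$ critical
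nodes, this multigraph on at most $J+1$ layers has a cycle. Add the numbers
$\ln q_\alpha$ around the cycle, with signs given by the direction of travel. The
terms $\ln w_\sigma(x)$ cancel, and we get
\[
\Bigl|\sum\pm(\ln\rho_\alpha-\ln\rho_{\alpha'})\Bigr|\le(J+1)\ln(1+\eta).
\]
Among the critical nodes of the cycle, one on the greatest layer is not any of the
$\alpha'$. Its logarithm therefore has coefficient $\pm1$, and the left-hand side
is non-zero. Only finitely many such sums exist, so the inequality is impossible
for small $\eta$.
\end{proof}

Fix such an $\eta$. We define a block system $\mathcal B_x$ on $Y_{\tp(x)}$,
identifying each element $y$ with the node $(\tp(x),y)$. All sure nodes are
\emph{active}. Each critical node is active with probability
$(q_\alpha(x)-1)/\eta$, independently of the others. No other node is active. Two
elements lie in the same block if they have the same finest sure ancestor. They
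lie in the same part if they have the same finest active ancestor. These ancestors
exist, because all nodes on the least layer are sure.

Say that a critical node \emph{belongs} to the block defined by its own finest
sure ancestor, if that block is non-empty. It can affect no other block, so the
blocks are partitioned independently. Call a block \emph{complex} if at least two
critical nodes belong to it. A block that is not complex is simple. By
Lemma~\ref{lem:generic}, there are at most $J/2$ complex blocks.

For a cube $Q=\prod_j(u_j,e_j)$, write $Y_Q=Y_{(u_1,\dots,u_J)}$. For $x\in Q$, we
pull $\mathcal B_x$ back along the surjection $Y_Q\to Y_{\tp(x)}$. All these
systems then live on the same set.

\begin{lemma}\label{lem:local}
Let $x^*\in Q$ and $\zeta>0$. For all $x$ in some neighbourhood of $x^*$ in $Q$,
the following hold on $Y_Q$.
\begin{enumerate}
\item The random partitions of $\mathcal B_x$ and $\mathcal B_{x^*}$ are within
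$\zeta$ in total variation.
\item Each block of $\mathcal B_x$ lies inside a block of $\mathcal B_{x^*}$. If
the former is not simple, then the latter is complex.
\end{enumerate}
\end{lemma}

\begin{proof}
Near $x^*$, all layers at $x^*$ remain layers. For their nodes, $q_\alpha$ is
continuous with values in $(0,\infty]$. So sure nodes stay sure, dead nodes stay
dead, and the probabilities of being active vary continuously.

Any new layer $\sigma$ at $x$ is comparable with the least layer $\sigma_0$ at
$x^*$. If $\sigma>\sigma_0$, then its nodes are dead, since $w_\sigma(x)$ is close
to zero and $w_{\sigma_0}(x)$ is not. If $\sigma<\sigma_0$, then its nodes are
never the finest sure or the finest active ancestor of an element, since the nodes
on $\sigma_0$ are sure. So new layers have no effect, and part~1 follows.

For part~2, the finest sure ancestor of an element at $x$ is at least as fine as
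the one at $x^*$, and determines it. Moreover, every part at $x$ inside a block
$K$ of $\mathcal B_{x^*}$ is defined either by the sure node that defines $K$, or
by a node that is critical at $x^*$ and belongs to $K$. If $K$ is not complex,
there are at most two such parts.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
Take $\delta$ and $N$ from Lemma~\ref{lem:heavy}, and put $J=2N$. Suppose that
$(F_\sigma)$ is a coherent family for $(H,p,J)$, with $p>J$.

For each $x\in G^J$ we choose a block $K_x$ of $\mathcal B_x$. If some block is
not simple, we choose such a block. Otherwise, by part~2 of
Lemma~\ref{lem:heavy}, we choose a block that has weight at least $\delta$ for
$F_{\tp(x)}$ in some test.

Fix a cube $Q$, and let $F_Q$ be the member of the family on $Y_Q$. By coherence,
pulling a block back to $Y_Q$ and using $F_Q$ leaves its weights unchanged. Fix
$x^*\in Q$, and apply Lemma~\ref{lem:local} with $\zeta=\delta/4$. For $x$ in the
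resulting neighbourhood, $K_x$ lies in a block $K$ of $\mathcal B_{x^*}$. If $K$
is not complex, then $K$ and $K_x$ are both simple, so $K_x$ was chosen for its
weight. In that case $K$ has weight at least $\delta$ under $\mathcal B_x$, and
hence at least $\delta/2$ under $\mathcal B_{x^*}$.

By part~1 of Lemma~\ref{lem:heavy}, at most $J/2+N=J$ blocks $K$ arise as $x$
ranges over the neighbourhood. On each of them the projection to
$Y_{(e_1,\dots,e_J)}=\FF_p^J$ is constant, because the elements of a block share
an ancestor over a corner of $Q$.

These neighbourhoods cover each of the finitely many cubes. By the Lebesgue number
lemma, we can subdivide $G^J$ barycentrically until each simplex of each cube lies
in one of that cube's neighbourhoods. Label each vertex $x$ by any element of
$K_x$. Then $\ell^Q$ takes at most $J$ values on each simplex of $Q$, which
contradicts Lemma~\ref{lem:sperner}.
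\end{proof}

\section{Counting width and Lasserre lower bounds}\label{sec:lower}

It remains to prove Lemma~\ref{lem:instances}. The instances are long-code
encodings, as in~\cite{BBKO}, of $J$ independent copies of $\Phi^0$ and of
$\Phi^1$. The game argument is in the style of~\cite{CFI,ABD}. The proof of
positive semidefiniteness is that of Grigoriev~\cite{Gri} and
Schoenebeck~\cite{Scho}.

There are cubic graphs of every large even order $m$ whose edge expansion is
bounded below by a positive constant~\cite{Bol}. Let $H$ be one. For some
$k\in\Omega(m)$, deleting any set $W$ of at most $k$ edges then leaves a component
with more than $m/2$ vertices. We call it the \emph{large} component of $H-W$. An
assignment to $W$ is \emph{$\beta$-good} if it extends to an assignment to all
edges that satisfies the equations of $\Phi^\beta$ outside the large component.

\begin{lemma}\label{lem:good}
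Let $W\subseteq W'$ with $|W'|\le k$. Restriction maps the $\beta$-good
assignments to $W'$ onto the $\beta$-good assignments to $W$. The $0$-good
assignments to $W$ form a linear space, and the $1$-good assignments form a coset
of it. A good assignment satisfies every equation whose three edges lie in its
domain.
\end{lemma}

\begin{proof}
The large component of $H-W'$ lies inside that of $H-W$, so restrictions of good
assignments are good. Conversely, take an extension witnessing that an assignment
to $W$ is good. Adjust its values along a spanning tree of the large component of
$H-W$, so that at most one equation fails, at a vertex in the large component of
$H-W'$. This leaves the values on $W$ unchanged, and proves surjectivity.

Taking $W=\emptyset$ shows that good assignments always exist. The $1$-good and
the $0$-good assignments are projections of the solution sets of an affine system
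and of its homogeneous version, which gives the second claim. Finally, a vertex
whose three edges are deleted is not in the large component.
\end{proof}

The variables of $\bX^\beta$ are the pairs $\xi=(\sigma,z)$ with $\sigma\in P^J$
and $z\in A^{Y^\beta_\sigma}$. There are $O(m^J)$ of them. Each $\sigma_j$
mentions at most three edges. A \emph{valuation} for a list of at most $k/3$
variables is a tuple $y=(y^1,\dots,y^J)$, where $y^j$ is a $\beta$-good assignment
to the edges that the list mentions in coordinate $j$. For each $(\sigma,z)$ in
the list, it determines an element $y|_\sigma\in Y^\beta_\sigma$, and hence a
\emph{value} $z(y|_\sigma)\in A$.

We put a tuple of variables into the relation $R$ of $\bX^\beta$ if its values lie
in $R^{\bA}$ under every valuation. By Lemma~\ref{lem:good}, this condition may be
checked with the valuations of any list of at most $k/3$ variables that contains
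the tuple. We assume that $m$ is large enough that $k\ge18r$.

\begin{proof}[Proof of Lemma~\ref{lem:instances}]
\emph{Part 1.} The zero assignment is always $0$-good, so $(\sigma,z)\mapsto z(0)$
is a homomorphism $\bX^0\to\bA$.

In the game on $\bX^1$ and $\bX^0$ with $\lfloor k/3\rfloor$ pebbles, Duplicator
maintains a valuation $y$ for the pebbled variables of $\bX^1$. When a pair of
pebbles is lifted, she restricts $y$ to the remaining variables. For each $\sigma$
separately, she then chooses an extension of $y$ to the edges mentioned by
$\sigma$, and maps
\[
(\sigma,z)\longmapsto\bigl(\sigma,\ z(\,\cdot+y|_\sigma)\bigr).
\]
This is a bijection $X^1\to X^0$. She keeps the extension that corresponds to
Spoiler's choice. Adding $y$ is a bijection from the valuations of the pebbled
variables in $\bX^0$ to those in $\bX^1$, and it preserves their values. So the
pebbled map is a partial isomorphism.

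\emph{Part 2.} Let $f$ be a function on $(\FF_p^{E(H)})^J$ that depends on at most
$k$ edges in each coordinate. Define $\tilde\EE f$ as its average over independent
uniform $1$-good assignments to these edge sets. A surjective affine map preserves
the uniform distribution. So by Lemma~\ref{lem:good}, enlarging the edge sets
within the bound $k$ does not change $\tilde\EE f$.

Consider the characters $\chi_a(y)=\exp(2\pi i\langle a,y\rangle/p)$, where $a$
has at most $k/3$ non-zero entries in each coordinate. Write $a\sim a'$ if
$\langle a-a',y\rangle$ is constant on good assignments. This is an equivalence
relation, because any three supports fit within the bound $k$. If $a\not\sim a'$,
then $\tilde\EE[\chi_a\overline{\chi_{a'}}]=0$. On the class of $a_0$, this
quantity equals $\omega_a\overline{\omega_{a'}}$, where
$\omega_a=\tilde\EE\chi_{a-a_0}$. The matrix of these quantities is therefore
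positive semidefinite. By Fourier expansion, so is $(\tilde\EE[f_if_j])_{i,j}$ for
any real functions $f_i$ that each depend on at most $k/3$ edges per coordinate.

Each unknown of $\BLP(\bX^1)$ names an event about the values of at most $r$
variables. For a set $I$ of unknowns, let $1_I$ indicate that all their events
hold. Put $m_I=\tilde\EE1_I$ and $t=\lfloor k/(9r)\rfloor-1$. The moment matrix is
$(\tilde\EE[1_I1_{I'}])$. On valuations, the slack of each inequality is either
zero or the indicator $\psi$ of an event about at most $r$ variables. So each
slack matrix is either zero or of the form $(\tilde\EE[(\psi1_I)(\psi1_{I'})])$.
All these matrices are positive semidefinite, since $3r(t+1)\le k/3$.

\emph{Part 3.} For variables of $\bX^1$, write $\xi\preceq\xi'$ if the value of
$\xi$ is at most that of $\xi'$ under every valuation. By Lemma~\ref{lem:good},
this is a preorder. Let $g\colon\bX^1\to\bB$ be a homomorphism. We define $\bC$,
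depending only on the template, and a homomorphism $g^*\colon\bX^1\to\bC$ that is
monotone with respect to $\preceq$.

For an ordered template, $\preceq$ is one of the relations of $\bX^1$. So we can
take $\bC=\bB$ and $g^*=g$.

For a unate template, let $C$ consist of the pairs $(D,U)$ of subsets of $B$ with
$D\cap U\ne\emptyset$. Put $(D,U)\le(D',U')$ if $D\subseteq D'$ and
$U\supseteq U'$. A tuple $((D_i,U_i))_i$ is in $R^{\bC}$ if
$\prod_iT_i\subseteq R^{\bB}$, where $T_i=U_i$ at positive positions and $T_i=D_i$
at negative positions. Choosing an element of each $D\cap U$ gives a homomorphism
$\bC\to\bB$. Define
\[
g^*(\xi)=\bigl(\{g(\xi'):\xi'\preceq\xi\},\ \{g(\xi'):\xi'\succeq\xi\}\bigr).
\]
Both sets contain $g(\xi)$, and $g^*$ is monotone. Take a constraint of $\bX^1$.
Replace its variables at positive positions by $\preceq$-larger ones, and those at
negative positions by $\preceq$-smaller ones. Considering the valuations of all
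the variables involved shows that the result is again a constraint. So $g$ maps it
into $R^{\bB}$. This says exactly that $g^*$ is a homomorphism.

In both cases, put $F_\sigma(z)=g^*(\sigma,z)$. Strings on $Y_\sigma$ that satisfy
$R^{\bA}$ pointwise form a constraint of $\bX^1$, so $F_\sigma$ is a polymorphism.
It is monotone because $g^*$ is. Finally, the variables
$(\sigma,z\circ\pi_{\sigma\sigma'})$ and $(\sigma',z)$ are related by $\preceq$ in
both directions, so they have the same image. Hence the family is coherent.
\end{proof}

\section{Conclusion}

For every promise problem whose original constraints are linear inequalities, and
for every ordered template, $n^{o(1)}$ Lasserre levels and $n^{o(1)}$ variables in
counting logic achieve no more than singleton linear programming. On these
classes, the counting width method of Dawar and Wang detects every template that
the fixed levels of the hierarchy fail to solve.

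Three questions remain open. First, our exponent $1/J$ depends on the template,
and we do not know whether the lower bounds can be made linear. Second, the
obstruction in Lemma~\ref{lem:sperner} comes from a linear system, so it gives no
NP-hardness. An analogue for an NP-hard problem could lead to a complexity
dichotomy along the same line.

Third, we have not classified all finite templates. Lemmas~\ref{lem:sperner},
\ref{lem:generic} and~\ref{lem:local} do not involve the template at all.
Monotonicity is what gives Lemma~\ref{lem:heavy} and the stability of weights, and
parity polymorphisms show that some hypothesis is needed there. We do not know
whether any finite promise template is solvable in FPC but by no fixed level of
the Lasserre hierarchy.

\end{document}
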